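# Every Connected Network Has Five-Hop Diffusion Weights with Mixing Rate Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The agreement guarantee for Dif-MAML depends on the network through the mixing rate of its doubly stochastic combination matrix, that is, the largest modulus of a nontrivial eigenvalue. We ask how small this rate can be made on a prescribed graph when the weights need not be symmetric. We show that it can be made exactly zero on every connected graph if messages may travel five hops. Two hops suffice if the graph has a Hamiltonian path. The weights are explicit, nonnegative and time-invariant, and each agent combines at most four models. Two hops do not suffice in general: on some trees they leave the rate arbitrarily close to one. With one hop, it is NP-hard to attain any fixed rate below one, even on graphs where rate zero is attainable. Finally, a zero rate does not give the agreement that it suggests. On a line of $K$ agents with step size $\mu$, the worst-case mean-square disagreement under these weights has order $\mu^2K^2$. This order is optimal among bounded-hop weights, while symmetric weights incur at least order $\mu^2K^4$.

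## 1 Introduction

In decentralized learning the communication graph is usually dictated by the application, while the weights placed on it are left to the designer. Convergence theorems guide that choice by summarizing the weights in one number.

For the meta-learning algorithm Dif-MAML, Theorem 1 of [Kayaalp et al., 2020] bounds the mean-square disagreement among launch models by a multiple of $\mu^2\lambda_2^2/(1-\lambda_2)^2$, plus $O(\mu^3)$. The mixing rate $\lambda_2$ is defined there as a spectral radius, and the weights are assumed doubly stochastic but not symmetric. This formulation invites a question: *how small can the mixing rate be on a given network?*

For symmetric weights, geometry limits the answer. A long or poorly connected graph forces $\lambda_2$ close to one, and a bounded number of relay hops does not change this on a line or a grid. We show that without symmetry, five hops remove the limitation entirely. Our results are as follows.

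- Every connected graph has a fixed five-hop doubly stochastic matrix whose $(K-1)$-th power is the exact averaging matrix (Theorem 1). Without any relaying, a ladder of any length admits rate $1/3$ (Corollary 1).
- The smallest number of hops that works for all graphs is at least three (Theorem 2). With one hop, the design problem is NP-hard even between rate $0$ and rate $1-\epsilon$ (Theorem 3). Both results follow from a lemma that extracts long simple paths from weights with few closed walks.
- On a line, the new weights give Dif-MAML the optimal order of worst-case disagreement (Theorem 4). The same theorem shows that the spectral radius cannot replace the operator norm in the agreement bound.

We do not determine whether three or four hops suffice for all graphs.

**Notation.** Random variables are bold. We write $\mathbb 1$ for the all-ones vector and $\Pi=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$. The principal submatrix of $P$ on a set $U$ is $P_U$. A walk may repeat vertices, while a simple path may not. The number of vertices of a path $\eta$ is $|\eta|$.

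### 1.1 Problem Formulation

The $K$ agents are the vertices of an undirected graph $G$. Agent $k$ has task risks $J_k^{(t)}$ and the MAML objective $\mathbb E_t\,J_k^{(t)}(w-\alpha\nabla J_k^{(t)}(w))$. From fresh tasks and data it forms a stochastic meta-gradient $\nabla\overline{Q_k}$. Dif-MAML is the recursion

$$
\boldsymbol\phi_{k,i}=\boldsymbol w_{k,i-1}-\mu\nabla\overline{Q_k}(\boldsymbol w_{k,i-1}),\qquad
\boldsymbol w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\boldsymbol\phi_{\ell,i}. \tag{1}
$$

We call $A=[a_{\ell k}]$ a *$c$-hop combination matrix* for $G$ if it is nonnegative and doubly stochastic, and $a_{\ell k}=0$ whenever $\operatorname{dist}_G(\ell,k)>c$. Its mixing rate $\lambda_2(A)$ is the spectral radius of $A^{\mathsf T}-\Pi$. We study

$$
\lambda_c^\star(G)\triangleq\min\{\lambda_2(A): A\text{ is a $c$-hop combination matrix for }G\}. \tag{2}
$$

Since $(A-\Pi)^n=A^n-\Pi$ for $n\ge1$, the rate is zero exactly when some power of $A$ equals $\Pi$. Such a matrix is primitive and has trace one, so it satisfies Assumption 6 of [Kayaalp et al., 2020].

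### 1.2 Related Work

Minimizing the spectral radius over weights on a given graph was proposed in [Xiao and Boyd, 2004], with signed weights allowed, and the symmetric case was solved there by semidefinite programming. On a path, the best symmetric stochastic matrix has rate $\cos(\pi/K)$ [Boyd et al., 2006]. Nonreversible chains on enlarged state spaces can mix up to quadratically faster [Diaconis et al., 2000; Chen et al., 1999]. For the lifted path, the tuning in [Gade and Overton, 2007] gives rate $1-\Theta(1/K)$.

Exact averaging in finite time on general graphs is possible with stored past iterates [Sundaram and Hadjicostis, 2007] or with time-varying weights [Hendrickx et al., 2015]. Fixed doubly stochastic matrices of rate zero are known on de Bruijn graphs [Delvenne et al., 2009]. The closest result is that of [Mehta and Schulman, 2020], who construct rate-zero matrices with edge expansion at most $1/\sqrt K$. In these constructions the graph is chosen along with the weights. Here it is prescribed and arbitrary. In the opposite direction, Ramanujan digraphs that are almost normal have logarithmic diameter [Parzanchevski, 2018].

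We use three ideas from other areas. The exchange probabilities $j/(j+1)$ come from the bubble-sort instance of the perfect shuffles in [Angel and Holroyd, 2018]. Their triangular schedule of swaps sits inside our periodic schedule, so Lemma 2 can also be deduced from their work. We give a direct proof. The ordering of agents is the classical one showing that the cube of a connected graph is Hamiltonian [Sekanina, 1960]. Lemma 3 is a deterministic version of loop erasure and uses the determinant identity familiar from that subject [Marchal, 2000]. A different link between doubly stochastic matrices and Hamiltonicity appears in [Borkar et al., 2004].

## 2 The Harmonic Combination Rule

The rule arranges the agents in a line and lets consecutive agents exchange most of their models.

### 2.1 Ordering the Agents

If a Hamiltonian path is available, we number the agents along it. Otherwise, we take a rooted spanning tree and a depth-first tour $u_0,u_1,\dots,u_{2K-2}$, which crosses every tree edge once in each direction. Agent $1$ is the root. For $1\le j\le K-1$, agent $j+1$ is whichever of $u_{2j-1},u_{2j}$ is farther from the root.

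### 2.2 The Weights

For $1\le j\le K-1$, let $S_j$ act on coordinates $(j,j+1)$ by

$$
\frac1{j+1}\begin{bmatrix}1&j\\ j&1\end{bmatrix} \tag{3}
$$

and as the identity on all other coordinates. The *harmonic matrix* is

$$
A\triangleq A_{\rm o}A_{\rm e},\qquad A_{\rm o}\triangleq\prod_{j\text{ odd}}S_j,\qquad A_{\rm e}\triangleq\prod_{j\text{ even}}S_j. \tag{4}
$$

Both factors are symmetric, so $A^{\mathsf T}=A_{\rm e}A_{\rm o}$. Algorithm 1 therefore implements (1).

> **Algorithm 1: Dif-MAML with harmonic weights.** At each iteration $i$:
> 1. Each agent sets $x_k=\boldsymbol w_{k,i-1}-\mu\nabla\overline{Q_k}(\boldsymbol w_{k,i-1})$.
> 2. For all odd $j<K$, agents $j$ and $j+1$ apply (3) to $(x_j,x_{j+1})$.
> 3. The same is done for all even $j<K$.
> 4. Each agent sets $\boldsymbol w_{k,i}=x_k$.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Connected graph).** $G$ is connected and $K\ge2$.

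**Assumption 2 (Bounded meta-gradients).** For every $k$ and $w$, $\mathbb E\|\nabla\overline{Q_k}(w)\|^2\le D^2$.

Assumption 2 is used only in Section 3.4. In the setting of [Kayaalp et al., 2020], their Lemmas 3 and 5 supply it with $D^2=\widehat B^2+C^2$.

### 3.2 Zero Mixing Rate

**Lemma 1 (Local ordering).** *The depth-first rule numbers every vertex exactly once, and $\operatorname{dist}_G(k,\ell)\le2|k-\ell|+1$. The $K-1$ exchanges of Algorithm 1 can be routed so that each edge serves at most two of them.*

*Proof.* See Appendix A.1.

**Lemma 2 (Exact averaging).** *The harmonic matrix satisfies $A^{K-1}=\Pi$.*

*Proof.* See Appendix A.2.

**Theorem 1 (Five hops suffice).** *Under Assumption 1, $\lambda_5^\star(G)=0$. If $G$ has a Hamiltonian path, then $\lambda_2^\star(G)=0$. In both cases the minimum is attained by the harmonic matrix, which has a positive diagonal and at most four nonzero entries in each row and column.*

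*Proof.* See Appendix A.3.

The second statement is sharp. On a path with one hop, double stochasticity forces the two weights on each edge to be equal. A symmetric matrix of rate zero equals $\Pi$, which is not supported on a path when $K\ge3$.

**Corollary 1 (Ladders and grids).**

*(i) Let $G$ consist of two copies of a graph with a Hamiltonian path, with corresponding vertices joined. Then $\lambda_1^\star(G)\le1/3$. This covers all ladders and hypercubes.*

*(ii) The $q$-dimensional grid of side $n\ge2$ has a $2q$-hop combination matrix with $A^{n-1}=\Pi$. No $2q$-hop matrix reaches $\Pi$ in fewer than $(n-1)/2$ steps.*

*Proof.* See Appendix A.4.

### 3.3 Fewer Hops

A small mixing rate limits the total weight of long closed walks. The next lemma shows that a walk can then remain in a region for a long time only if the region contains a long simple path. For a nonnegative matrix $P$ with row sums below one, define

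$$
\tau_s(P)\triangleq\sum_{t\ge s}\operatorname{tr}P^t .
$$

**Lemma 3 (Path extraction).** *Let $P$ be such a matrix, $\kappa\ge0$ a vector, and $u$ a vertex. Give each walk $(v_1,\dots,v_n)$ with $v_1=u$ the weight $P_{v_1v_2}\cdots P_{v_{n-1}v_n}\kappa_{v_n}$. Suppose the total weight is positive, and let $N$ be the weighted mean of $n$. Then there is a simple path $\eta$ along positive entries of $P$, from $u$ to a vertex where $\kappa>0$, such that*

$$
N\le s^2|\eta|+\tau_s(P)\qquad\text{for every integer }s\ge1. \tag{5}
$$

*For rational data, $\eta$ can be computed in polynomial time.*

*Proof.* See Appendix B.1.

**Theorem 2 (Two hops do not suffice).** *For every $\epsilon\in(0,1)$ there is a tree $G$ with $O(\epsilon^{-3}\log^2(2/\epsilon))$ vertices and $\lambda_2^\star(G)>1-\epsilon$.*

*Proof.* See Appendix B.3.

**Theorem 3 (One hop is intractable).** *Fix $\epsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every graph with $\lambda_1^\star(G)=0$, a rational one-hop combination matrix with $\lambda_2(A)\le1-\epsilon$.*

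*Proof.* See Appendix B.4.

### 3.4 Evolution Analysis

Let $\overline{\boldsymbol w}_i$ be the average of the launch models, and define

$$
\Delta_i^2\triangleq\frac1K\sum_{k=1}^K\mathbb E\|\boldsymbol w_{k,i}-\overline{\boldsymbol w}_i\|^2 .
$$

**Theorem 4 (Network disagreement).**

*(i) Under Assumptions 1–2, Algorithm 1 satisfies, for every initialization and step size,*

$$
\Delta_i\le\mu D(K-2)\qquad\text{for all }i\ge K-1. \tag{6}
$$

*(ii) Let $A$ be any $c$-hop combination matrix for the path with $\lambda_2(A)<1$. There are noiseless tasks satisfying Assumption 2, and Assumptions 1–5 of [Kayaalp et al., 2020], for which*

$$
\lim_{i\to\infty}\Delta_i\ge\mu D\Big(\frac{K-1}{4c}-1\Big). \tag{7}
$$

*If $A$ is symmetric, they can be chosen so that*

$$
\lim_{i\to\infty}\Delta_i\ge\mu D\Big(\frac{(K-1)^2}{11c^2}-1\Big). \tag{8}
$$

*Proof.* See Appendix C.

If $\lambda_2$ is read as a spectral radius, Theorem 1 of [Kayaalp et al., 2020] gives $\Delta_i^2=O(\mu^3)$ for the harmonic matrix. This contradicts (7) when $K\ge10$. Their proof uses the operator norm of $A^{\mathsf T}-\Pi$. It applies with that reading whenever the norm is below one, and in particular to primitive symmetric matrices.

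## 4 Examples

The following values are exact. For $K=5$, the harmonic matrix is

$$
A=\begin{bmatrix}
1/2&1/6&1/3&0&0\\
1/2&1/6&1/3&0&0\\
0&1/6&1/12&3/20&3/5\\
0&1/2&1/4&1/20&1/5\\
0&0&0&4/5&1/5
\end{bmatrix}.
$$

Four applications of $A^{\mathsf T}$ give

$$
(60,0,0,0,0)\to(30,10,20,0,0)\to(20,10,15,3,12)\to(15,9,12,12,12)\to(12,12,12,12,12).
$$

The table compares designs on a path of $K$ agents. The rate bound in its second row follows from (14) below.

| Weights | Best mixing rate | Worst-case $\limsup_i\Delta_i^2/(\mu D)^2$ |
|---|---|---|
| One hop | $\cos(\pi/K)$ | $\Omega(K^4)$ |
| Two hops, symmetric | at least $1-24/(K^2-1)$ | $\Omega(K^4)$ |
| Two hops, harmonic | $0$ | $\Theta(K^2)$, the optimal order |

## 5 Conclusion

Once five hops are allowed, the best mixing rate is zero on every connected network, so it carries no information about the topology. With fewer hops, the absence of long simple paths becomes an obstruction, which makes the one-hop design problem intractable. The least number of hops that works for every graph is three, four or five. Its value remains open.

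# APPENDIX

## A Proofs for Zero Mixing Rate

### A.1 Proof of Lemma 1

The depth of $u_t$ has the parity of $t$. Hence the steps $(u_{2j-1},u_{2j})$ are exactly the steps from odd depth to even depth. Each tree edge is crossed in that direction exactly once. Taking the deeper endpoint of each edge therefore lists every nonroot vertex exactly once.

Agent $k$ equals $u_{t_k}$, where $t_1=0$ and $t_k\in\{2k-3,2k-2\}$ for $k\ge2$. Thus

$$
\operatorname{dist}_G(k,\ell)\le|t_k-t_\ell|\le2|k-\ell|+1 .
$$

Route exchange $j$ along the tour from time $t_j$ to time $t_{j+1}$. These times increase strictly, so different exchanges use different steps of the tour. Each edge occurs in at most two steps. ∎

### A.2 Proof of Lemma 2

For $x\in\mathbb R^K$, define the running means $y_j=(x_1+\dots+x_j)/j$, and set $y_0=0$. The exchange $S_j$ preserves $x_j+x_{j+1}$, so it changes no running mean other than $y_j$. The new value $y_j'$ satisfies

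$$
\begin{aligned}
j(j+1)\,y_j'&=(j+1)(j-1)y_{j-1}+x_j+jx_{j+1}\\
&\overset{(a)}{=}j(j-1)(y_{j-1}-y_j)+j(j+1)y_{j+1},
\end{aligned}
$$

where $(a)$ substitutes $x_k=ky_k-(k-1)y_{k-1}$. That is,

$$
y_j'=y_{j+1}+\frac{j-1}{j+1}(y_{j-1}-y_j). \tag{9}
$$

Let round $r=1,2,\dots$ apply all $S_j$ with $j\equiv r\pmod2$, and let $y_j^{(r)}$ be the means after that round. Two rounds make one application of $A^{\mathsf T}$. We claim that

$$
y_j^{(r)}=y_{j+1}^{(r)}\qquad\text{if }1\le j<K,\quad r\ge j,\quad r\equiv j\pmod2. \tag{10}
$$

Round $r$ leaves $y_{j-1}$ and $y_{j+1}$ unchanged, so it suffices to show that the last term of (9) vanishes. For $j=1$ its coefficient is zero. For $j>1$ it vanishes by (10) for the pair $(j-1,r-1)$. Induction on $j$ proves the claim.

Let $\bar x$ be the initial average. We show by downward induction on $j$ that

$$
y_j^{(r)}=\bar x\qquad\text{for all }r\ge r_j\triangleq2K-2-j .
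$$

For $j=K$ this holds because the sum is preserved. For $j<K$, we have $r_j\ge j$, $r_j\equiv j\pmod2$ and $r_j>r_{j+1}$. Thus (10) and the induction hypothesis give the statement for $r=r_j,r_j+2,\dots$. The intervening rounds do not change $y_j$.

After $2K-2$ rounds, every running mean equals $\bar x$, and hence so does every coordinate. Therefore $(A^{\mathsf T})^{K-1}=\Pi$. ∎

### A.3 Proof of Theorem 1

Each factor in (4) is tridiagonal and doubly stochastic, with a positive diagonal and at most two nonzero entries per row and column. Their product is therefore doubly stochastic, with a positive diagonal and at most four nonzero entries per row and column. Moreover, $a_{\ell k}=0$ for $|\ell-k|>2$.

Agents whose numbers differ by at most two are within five hops by Lemma 1. They are within two hops if the numbering follows a Hamiltonian path. Lemma 2 gives $\lambda_2(A)=0$. ∎

### A.4 Proof of Corollary 1

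(i) Label the vertices $(k,\sigma)$, where $k\in\{1,\dots,n\}$ follows the Hamiltonian path and $\sigma\in\{0,1\}$ names the copy. Split them into two classes by the parity of $k+\sigma$. Each class contains one vertex for each $k$. With respect to these classes, set

$$
W=\begin{bmatrix}0&A_{\rm o}\\A_{\rm e}&0\end{bmatrix},
$$

where the blocks have size $n$. A nonzero entry joins $(k,\sigma)$ to $(k,1-\sigma)$ or to $(k\pm1,\sigma)$. Hence $W$ is a one-hop combination matrix. By Lemma 2,

$$
\det(xI-W)=\det(x^2I-A_{\rm o}A_{\rm e})=x^{2n-2}(x^2-1).
$$

All nontrivial eigenvalues of $(I+2W)/3$ therefore have modulus $1/3$.

(ii) Take the $q$-fold Kronecker power of the harmonic matrix of size $n$. It moves each coordinate by at most two, and its $(n-1)$-th power is $\Pi$. The lower bound holds because the grid has diameter $q(n-1)$. ∎

## B Proofs for Fewer Hops

### B.1 Proof of Lemma 3

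Let $V$ be the index set of $P$. For $v\in U\subseteq V$, let $F_{U,v}(z)$ be the sum of $z^n$ times the weight, over all walks that start at $v$ and stay in $U$. When $F_{U,v}(1)>0$, their mean number of vertices is

$$
N_{U,v}=\frac{F_{U,v}'(1)}{F_{U,v}(1)}=\frac{[(I-P_U)^{-2}\kappa_U]_v}{[(I-P_U)^{-1}\kappa_U]_v}.
$$

Put $U'=U\setminus\{v\}$. Splitting a walk at its last visit to $v$ gives

$$
F_{U,v}(z)=z\,[(I-zP_U)^{-1}]_{vv}\Big(\kappa_v+\sum_{v'\in U'}P_{vv'}F_{U',v'}(z)\Big).
$$

We take logarithmic derivatives at $z=1$. The first factor contributes $1$. By Cramer's rule, the second factor is $\det(I-zP_{U'})/\det(I-zP_U)$, so it contributes $\tau_1(P_U)-\tau_1(P_{U'})$. The third contributes a convex combination of $0$ and the numbers $N_{U',v'}$ for which $P_{vv'}F_{U',v'}(1)>0$.

If no such $v'$ exists, then $\kappa_v>0$, the third contribution is zero, and we stop. Otherwise we choose such a $v'$ with the largest $N_{U',v'}$. Then

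$$
N_{U,v}\le1+\tau_1(P_U)-\tau_1(P_{U'})+N_{U',v'},
$$

and we continue from $(U',v')$. Starting from $(V,u)$, this procedure produces a simple path $\eta$ using at most $|V|$ inversions of principal submatrices of $I-P$. Summing along the path yields

$$
N\le|\eta|+\sum_{t\ge1}\big(\operatorname{tr}P^t-\operatorname{tr}(P_{V\setminus\eta})^t\big).
$$

The $t$-th summand is the weight of the closed $t$-step walks that meet $\eta$, so it is at most $\operatorname{tr}P^t$. A union bound over the time of the meeting also bounds it by $t\sum_{v\in\eta}(P^t)_{vv}\le t|\eta|$. Use the first bound for $t\ge s$ and the second for $t<s$. Since $1+s(s-1)/2\le s^2$, we obtain (5). ∎

### B.2 Two Counting Relations

For the next two proofs, suppose $\lambda_2(A)\le1-\epsilon$, and set

$$
s\triangleq\lceil\epsilon^{-1}\ln(80/\epsilon)\rceil .
$$

Let $V_1,\dots,V_d$ be disjoint sets of $m$ agents each. For $0<\beta<1$, put $P_j=\beta A_{V_j}$. Nonnegativity and the eigenvalue bound give

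$$
\sum_j\operatorname{tr}P_j^t\le\beta^t\operatorname{tr}A^t\le\beta^t+K(1-\epsilon)^t .
$$

Summing over $t$ and using $(1-\epsilon)^s\le\epsilon/80$, we obtain

$$
\sum_j\tau_s(P_j)\le\frac1{1-\beta}+\frac K{80},\qquad
\sum_j\tau_1(P_j)\le\frac1{1-\beta}+\frac K\epsilon . \tag{11}
$$

On $V_j$, define entrance and exit weights $\nu^{\mathsf T}=\mathbb 1^{\mathsf T}(I-P_j)$ and $\kappa=(I-P_j)\mathbb 1$. By double stochasticity,

$$
\nu_u=1-\beta+\beta\sum_{\ell\notin V_j}a_{\ell u},\qquad
\kappa_u=1-\beta+\beta\sum_{k\notin V_j}a_{uk}. \tag{12}
$$

Give a walk $(v_1,\dots,v_n)$ in $V_j$ the weight from Lemma 3 multiplied by $\nu_{v_1}$. Since $(I-P_j)^{-1}\kappa=\mathbb 1$, the walks starting at $u$ have total weight $\nu_u$. Similarly, those ending at $u$ have total weight $\kappa_u$. Finally,

$$
\sum_{\text{walks}}n\cdot\text{weight}=\nu^{\mathsf T}(I-P_j)^{-2}\kappa=m. \tag{13}
$$

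### B.3 Proof of Theorem 2

Let $m=4s^2$ and $d=\lceil10^4/\epsilon\rceil$. Take $d$ disjoint paths $V_1,\dots,V_d$ with $m$ vertices each, and join one endpoint $b_j$ of each to a new vertex $o$. This tree has $K=dm+1\le2dm$ vertices, which is of the stated order.

Suppose a two-hop combination matrix has $\lambda_2(A)\le1-\epsilon$. Take $1-\beta=32/(dm)$ and define

$$
\delta_j=\sum_{u\in V_j\setminus\{b_j\}}(\nu_u+\kappa_u).
$$

The only vertex outside $V_j$ within two hops of $V_j\setminus\{b_j\}$ is $o$. Its row and column each sum to one, so (12) gives $\sum_j\delta_j\le2dm(1-\beta)+2=66$. By (11),

$$
\sum_j\tau_s(P_j)\le\frac{dm}{16},\qquad\sum_j\tau_1(P_j)\le\frac{3dm}\epsilon .
$$

Each of these three quantities exceeds four times the bound on its average for at most $d/4$ indices. Hence some $j$ satisfies

$$
\delta_j\le\frac{264}d,\qquad\tau_s(P_j)\le\frac m4,\qquad\tau_1(P_j)\le\frac{12m}\epsilon .
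$$

Group the walks in this $V_j$ by their first and last vertices. Apply Lemma 3 to each group of positive weight, using the indicator of the last vertex as the terminal vector.

The walks from $b_j$ to $b_j$ have total weight at most $\nu_{b_j}\le1$. A simple path from $b_j$ to itself has one vertex, so (5) bounds their mean number of vertices by $s^2+m/4$.

All other walks have total weight at most $\delta_j$. Applying (5) with $1$ in place of $s$ bounds the mean in each of their groups by $m+\tau_1(P_j)\le13m/\epsilon$. Substituting in (13) gives

$$
m\le s^2+\frac m4+\frac{264\cdot13\,m}{\epsilon d}\le\Big(\frac14+\frac14+0.3432\Big)m<m,
$$

a contradiction. ∎

### B.4 Proof of Theorem 3

We use the following theorem of [Bazgan et al., 1999]. Unless $\mathrm P=\mathrm{NP}$, there is no constant $\delta>0$ and polynomial-time algorithm that finds a simple path with at least $\delta m$ vertices in every cubic Hamiltonian graph on $m$ vertices.

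Let $H$ be such a graph, with $m\ge20$. Choose a vertex, and call it and its three neighbors the *ports*. Deleting an edge at the chosen vertex from a Hamiltonian cycle leaves a Hamiltonian path between two ports.

Build $G$ from $m$ disjoint copies $V_1,\dots,V_m$ of $H$ and $3m^2$ auxiliary vertices. Join every auxiliary vertex to all other auxiliary vertices and to all ports. Then $K=4m^2$.

**Step 1: $\lambda_1^\star(G)=0$.** Let $n=2m$. Partition the $n^2$ vertices into $n$ directed paths with $1,2,\dots,n$ vertices, and a *pool* of $n(n-1)/2$ vertices. For $1\le j\le m$, let path $m+j$ begin with a port-to-port Hamiltonian path of $V_j$. Fill all other positions with auxiliary vertices. Call the first vertex of each path its *head*.

Define the rows of a stochastic matrix $A$ as follows.

- A path vertex that is not last sends weight $1$ to its successor.
- The last vertex of path $j$ spreads weight $(j-1)/n$ uniformly over the pool and weight $(n-j+1)/n$ uniformly over the heads.
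- A pool vertex spreads weight $1-1/n$ uniformly over the pool and weight $1/n$ uniformly over the heads.

All last vertices and pool vertices are auxiliary, and every head is auxiliary or a port. Hence $A$ uses only edges of $G$ and self-loops. The heads receive total weight $(n+1)/2+(n-1)/2=n$. The pool receives $(n-1)/2+(n-1)^2/2=n(n-1)/2$. Every other vertex receives weight one from its predecessor. Thus $A$ is doubly stochastic.

Suppose $f=zAf$ with $f\ne0$ and $z\in\mathbb C\setminus\{0\}$. Let $h$ and $p$ be the averages of $f$ over the heads and the pool. Together with $z$, they determine $f$ linearly. The pool rows give $p=z\big(p+(h-p)/n\big)$, so

$$
h-p=\frac{np(1-z)}z .
$$

The value of $f$ at the head of path $j$ is therefore

$$
z^j\Big(p+\frac{n-j+1}n(h-p)\Big)=p\big((n-j+1)z^{j-1}-(n-j)z^j\big).
$$

The sum over $j$ telescopes to $np$. Hence $h=p$, and so $p(1-z)=0$. The case $p=0$ gives $f=0$, so $z=1$ and $f$ is constant.

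Thus $1$ is the only nonzero eigenvalue, and its eigenspace is one-dimensional. It has no nontrivial Jordan block because the powers of $A$ are bounded. Therefore $\lambda_2(A)=0$.

**Step 2: good weights reveal a long path.** Now let $A$ be any rational one-hop combination matrix for $G$ with $\lambda_2(A)\le1-\epsilon$. Apply Appendix B.2 with $d=m$ and $1-\beta=20/m^2$. By (11), $\sum_j\tau_s(P_j)\le m^2/10$, so some copy has $\tau_s(P_j)\le m/10$.

Only the four ports of that copy have outside neighbors. Hence (12) gives $\sum_u\nu_u\le4+20/m\le5$. By (13), there is a starting vertex $u$ whose walks have mean number of vertices at least $m/5$. Lemma 3 then produces a simple path in that copy with

$$
|\eta|\ge\frac{m/5-m/10}{s^2}=\frac m{10s^2}.
$$

Running the procedure for every copy and starting vertex takes polynomial time. Since $s$ depends only on $\epsilon$, an algorithm as in the theorem would contradict the cited result unless $\mathrm P=\mathrm{NP}$. ∎

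## C Proof of Theorem 4

Let $T=A^{\mathsf T}-\Pi$. Matrices act on the agent index of stacked vectors. We use the norm $\|\boldsymbol x\|_K^2=\frac1K\sum_k\mathbb E\|\boldsymbol x_k\|^2$ and its inner product. Let $\boldsymbol w_i$ and $\boldsymbol g_i$ stack the launch models and their stochastic meta-gradients. Iterating (1) gives

$$
(I-\Pi)\boldsymbol w_i=T^i\boldsymbol w_0-\mu\sum_{j=1}^iT^j\boldsymbol g_{i-j}.
$$

(i) For $i\ge K-1$,

$$
\Delta_i\overset{(a)}{\le}\mu\sum_{j=1}^{K-2}\|T^j\|\,\|\boldsymbol g_{i-j}\|_K\overset{(b)}{\le}\mu D(K-2).
$$

Here $(a)$ uses $T^{K-1}=0$ and the triangle inequality. Step $(b)$ uses Assumption 2 conditionally on the iterate, together with $T^j=(A^{\mathsf T})^j(I-\Pi)$ and $\|A\|\le1$.

(ii) Let $g\in\mathbb R^K$ have zero sum and $|g_k|\le D$. Give agent $k$ a single task with deterministic loss $g_kw$, for $w\in\mathbb R$. The gradients are bounded, while the Hessians, noise and task variability vanish. All the required assumptions therefore hold, and the meta-gradient is $g_k$. Since $T$ has spectral radius below one,

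$$
\lim_{i\to\infty}\Delta_i=\mu\big\|(I-T)^{-1}g-g\big\|_K\ge\mu\big(\|(I-T)^{-1}g\|_K-D\big).
$$

Let $h_k=k-(K+1)/2$, so that $h$ has zero sum and $\|h\|_K^2=(K^2-1)/12$.

For (7), take $g=(D/c)(I-A^{\mathsf T})h$. It has zero sum, and

$$
|g_k|\le\frac Dc\sum_\ell a_{\ell k}|k-\ell|\le D .
$$

Moreover, $(I-T)^{-1}g=Dh/c$, whose norm is at least $D(K-1)/(4c)$. This proves (7).

For (8), take $g=2Dh/(K-1)$. When $A$ is symmetric, $I-T$ is positive definite, and

$$
\langle h,(I-T)h\rangle_K=\frac1{2K}\sum_{k,\ell}a_{\ell k}(k-\ell)^2\le\frac{c^2}2 . \tag{14}
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\|h\|_K^4\le\langle h,(I-T)h\rangle_K\,\langle h,(I-T)^{-1}h\rangle_K\le\frac{c^2}2\,\|h\|_K\,\|(I-T)^{-1}h\|_K .
$$

Since $12^{3/2}<44$, it follows that

$$
\|(I-T)^{-1}g\|_K\ge\frac{4D\|h\|_K^3}{c^2(K-1)}\ge\frac{D(K-1)^2}{11c^2},
$$

which proves (8). ∎
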